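# Resampling an adaptive model average: a short proof and the exact tuning condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chatterjee and Mukhopadhyay introduced a data-adaptive average of two least squares estimators, and stated that it is asymptotically Normal and that the paired bootstrap is consistent for it. We give a short proof of these properties. Elementary bounds on the weight show that the estimator is a sample mean up to a negligible error. The same calculation applies to the resample, and subtracting the two expansions leaves only the bootstrap of a mean. Neither smoothness of the estimator nor a condition on the resampled design is used. The published statement needs one correction: when the smaller model is true, it fails for certain tuning sequences. We identify these sequences exactly, and our proof covers every case in which the statement is true.

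## Contents

1. Introduction
2. Issues with the adaptive model average
3. Profile of the weight function
4. Normal limits and the paired bootstrap
5. A counterexample
6. Discussion and conclusions

## 1. Introduction

A statistician who is unsure whether a covariate belongs in a regression may fit the model with and without it, and average the two estimates. If the weights depend on the data, their variability becomes part of the sampling distribution of the average. Interval estimates and tests have to account for this, and the bootstrap is an obvious tool to try.

Much of what is known suggests caution. Leeb and Pötscher [6] describe the difficulties of inference after model selection. Hjort and Claeskens [5] obtain non-Normal limits for model averages, and Pötscher [9] shows that the distribution of an average with exponential weights cannot be estimated uniformly in the parameters. Against this background, Chatterjee and Mukhopadhyay [2] proposed a weight built from two logistic functions. Their main result, Theorem 4.1 of [2], asserts asymptotic Normality and consistency of the paired bootstrap at each fixed parameter value.

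The only argument for that theorem known to us is the original one. It bounds one logistic term under the larger model by locating the roots of a quadratic, and leaves the other cases to the reader. It then appeals to general bootstrap theory for smooth statistics, with a further condition to keep the resampled design non-singular.

Our first aim is to replace this with a single linear expansion. A paired resample obeys the same regression equation as the data, with the same true coefficients. An expansion about those coefficients therefore serves for both samples. Apart from elementary facts about convergence, the only result needed is the Berry–Esseen inequality for independent, identically distributed variables.

Our second aim is to settle the scope of the theorem. **As printed, it is false for some tuning sequences when the smaller model holds**, so it cannot be proved without qualification. The condition we add is necessary as well as sufficient, and it is met by the tuning sequences reported in the simulations of [2].

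Several ideas used here come from earlier work. That the weight should settle to a constant is the idea of Proposition 4.2 and Remark 4.4 of [2]. Expanding an estimator and its bootstrap version about the true value and subtracting is the usual proof of the bootstrap delta method; see Theorem 23.5 of [11]. Singh [10] applied the Berry–Esseen inequality to the bootstrap mean, and Liu [7] and Mammen [8] studied means of non-identically distributed data. For the paired bootstrap of least squares estimators, see Freedman [4] and Young [12]. None of these bootstrap results, and no result of [2], is assumed below.

Section 2 sets out the model and the tuning condition. The proof occupies Sections 3 and 4. Section 5, on which the proof does not depend, shows that the condition cannot be relaxed. Section 6 contains some closing comments.

## 2. Issues with the adaptive model average

The framework is that of [2]. We observe

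$$Y_t=\alpha x_{t1}+\beta x_{t2}+e_t,\qquad t=1,\dots,n, \tag{2.1}$$

where $(\alpha,\beta)$ is fixed, the errors are independent $N(0,\sigma^2)$ with $\sigma>0$, and $\mathbf x_t=(x_{t1},x_{t2})^T$, $t\ge1$, is a non-random sequence. Put

$$Q_n=n^{-1}\sum_{t=1}^n\mathbf x_t\mathbf x_t^T,\qquad S_n=n^{-1/2}\sum_{t=1}^n\mathbf x_te_t,\qquad r_n=\frac{(Q_n)_{12}}{(Q_n)_{11}}.$$

It is assumed that $Q_n\to Q$, where $Q$ is positive definite and $Q_{12}\neq0$. Thus $r_n\to r=Q_{12}/Q_{11}\ne0$. Note that $S_n\sim N(0,\sigma^2Q_n)$.

Let $\hat\alpha(U),\hat\beta(U)$ be the least squares estimators in the unrestricted model, and let $\hat\alpha(R)$ be the one under the restriction $\beta=0$. When $Q_n$ is invertible, the normal equations give

$$n^{1/2}\begin{pmatrix}\hat\alpha(U)-\alpha\\ \hat\beta(U)-\beta\end{pmatrix}=Q_n^{-1}S_n,\qquad \hat\alpha(R)=\hat\alpha(U)+r_n\hat\beta(U). \tag{2.2}$$

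The tuning constants $k_n\ge0$ and $a_n>0$ are assumed throughout to satisfy

$$k_n\to0,\qquad a_n^{-1}\log n\to0. \tag{2.3}$$

These are the hypotheses of Theorem 4.1 of [2], without monotonicity. With $L(x)=(1+e^x)^{-1}$, define

$$p_n(b)=\tfrac12L\{a_nb(b-k_n)\}+\tfrac12L\{a_nb(b+k_n)\}.$$

The restricted model receives the weight $p_n(\hat\beta(U))$. In the notation of [2] this is $p_{nR}$, with $\gamma_{1n}=-\gamma_{2n}=a_n\hat\beta(U)$ as their theorem prescribes. By (2.2), the model-averaged estimator is

$$\check\alpha=\hat\alpha(U)+r_n\,\hat\beta(U)\,p_n(\hat\beta(U)). \tag{2.4}$$

For the paired bootstrap, draw $I_1,\dots,I_n$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data, and set $(Y_t^*,\mathbf x_t^*,e_t^*)=(Y_{I_t},\mathbf x_{I_t},e_{I_t})$. The quantities $Q_n^*$, $S_n^*$, $r_n^*$ and $\check\alpha^*$ are computed from the resample by the formulas above. If $Q_n^*$ is singular, $\check\alpha^*$ may be defined arbitrarily. We write $P^*$ for probability given the data. The symbols $P$, $E$, $o_P$ and $O_P$ refer to the *joint* law of the data and the indices.

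Let $T_n=n^{1/2}(\check\alpha-\alpha)$ and $T_n^*=n^{1/2}(\check\alpha^*-\check\alpha)$. As usual, the bootstrap is called *consistent* if

$$\Delta_n=\sup_y\left|P^*[T_n^*\le y]-P[T_n\le y]\right|\xrightarrow{p}0.$$

The difficulty with (2.3) is that it does not relate the width of the weight function to the sampling error of $\hat\beta(U)$, which is of order $n^{-1/2}$. We denote the width, and its size relative to that error, by

$$h_n=\max(k_n,\,a_n^{-1/2}),\qquad \rho_n=n^{1/2}h_n.$$

We shall show that the conclusion of Theorem 4.1 of [2] holds if and only if

$$\beta\neq0,\quad\text{or}\quad\rho_n\to0,\quad\text{or}\quad\rho_n\to\infty. \tag{2.5}$$

Under (2.5), set $w=1/2$ if $\beta=0$ and $\rho_n\to\infty$, and $w=0$ otherwise. In every case $w\beta=0$.

## 3. Profile of the weight function

In this section we show that the weight may be replaced by the constant $w$. The bounds involved are deterministic, so they apply to the data and the resample alike.

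**Proposition 3.1.** *For all $n$ and all real $b$,*

$$p_n(b)\le \exp(-a_nb^2/2)\quad\text{if }|b|\ge2k_n, \tag{3.1}$$

$$|b|\,p_n(b)\le2h_n, \tag{3.2}$$

$$0\le1-2p_n(b)\le|b|/h_n. \tag{3.3}$$

*Consequently, under (2.5), any random sequence $b_n=\beta+O_P(n^{-1/2})$ satisfies*

$$n^{1/2}b_n\{p_n(b_n)-w\}\xrightarrow{p}0. \tag{3.4}$$

*Proof.* Since $p_n(0)=1/2$, we may take $b\neq0$. Put $u=a_nb^2$ and $v=a_nk_n|b|$, so that $2p_n(b)=L(u-v)+L(u+v)$. If $|b|\ge2k_n$, then $u\pm v\ge u/2$, and $L(x)\le e^{-x}$ gives (3.1). For such $b$ it follows that $|b|p_n(b)\le a_n^{-1/2}$. For all other $b$ we have $|b|p_n(b)\le2k_n$. This proves (3.2).

Next, because $1-L(x)=L(-x)$,

$$1-2p_n(b)=L(v-u)-L(v+u)=\frac{\sinh u}{\cosh u+\cosh v}.$$

This ratio is positive and at most $\tanh u\le\min(1,u)\le u^{1/2}$. It is also at most $u/v$. This is clear if $v\le u$, and if $v>u$ convexity gives $\sinh u\le(u/v)\sinh v$. Since $\min(u^{1/2},u/v)=|b|/h_n$, we have (3.3).

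Each bound settles one case of (3.4). If $\beta\ne0$, then $|b_n|\ge|\beta|/2\ge2k_n$ with probability tending to one, and on that event

$$n^{1/2}p_n(b_n)\le\exp\left(\tfrac12\log n-a_n\beta^2/8\right)\to0.$$

If $\rho_n\to0$, the expression in (3.4) is at most $2\rho_n$ in absolute value. If $\beta=0$ and $\rho_n\to\infty$, it is at most $nb_n^2/(2\rho_n)=o_P(1)$ in absolute value. $\square$

**Remark 3.1.** A bound of the type (3.2) appears, for exponential weights, in the proof of Theorem 5 of [9]. The bound (3.3) is special to the present weight. It comes from cancellation between the two logistic terms, which need not be close to $1/2$ separately.

## 4. Normal limits and the paired bootstrap

We first deal with the two sums $Q_n^*$ and $S_n^*$. Let $\Phi$ be the standard Normal distribution function. The Berry–Esseen inequality ([3], Section XVI.5) states that, for independent, identically distributed $W_1,\dots,W_n$ with mean zero and variance $s^2>0$,

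$$\sup_y\Big|P\Big[n^{-1/2}\sum W_t\le y\Big]-\Phi(y/s)\Big|\le Cn^{-1/2}s^{-3}E|W_1|^3,$$

where $C$ is an absolute constant. If $|W_1|\le M$, the right side is at most $Cn^{-1/2}M/s$.

**Proposition 4.1.** *We have $Q_n^*\xrightarrow{p}Q$ and $S_n^*=O_P(1)$. For each non-zero $\ell\in\mathbb R^2$, with $\tau^2=\sigma^2\ell^TQ\ell$,*

$$\sup_y\left|P^*[\ell^T(S_n^*-S_n)\le y]-\Phi(y/\tau)\right|\xrightarrow{p}0. \tag{4.1}$$

*Proof.* Since $n^{-1}\|\mathbf x_n\|^2=\operatorname{tr}Q_n-(1-n^{-1})\operatorname{tr}Q_{n-1}\to0$, we have $\max_{t\le n}\|\mathbf x_t\|^2=o(n)$. Therefore

$$\delta_n=n^{-2}\sum\|\mathbf x_t\|^4\le n^{-1}\max_{t\le n}\|\mathbf x_t\|^2\,\operatorname{tr}Q_n\to0.$$

The matrix $Q_n^*$ is an average of $n$ independent matrices with mean $Q_n$, and each of its entries has variance at most $\delta_n$. Hence $Q_n^*\xrightarrow{p}Q$.

Put $\eta_t=\ell^T\mathbf x_te_t$, and let $\bar\eta$ be their average. Given the data, $\ell^T(S_n^*-S_n)$ is $n^{-1/2}$ times the sum of $n$ independent draws from the numbers $\eta_t-\bar\eta$. Each draw has mean zero and variance $s_n^2=n^{-1}\sum\eta_t^2-\bar\eta^2$.

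Now $n^{-2}\sum E\eta_t^4=O(\delta_n)$, which has two consequences. First,

$$m_n=n^{-1/2}\max_{t\le n}|\eta_t|\le\Big(n^{-2}\sum\eta_t^4\Big)^{1/4}\xrightarrow{p}0.$$

Second, $n^{-1}\sum\eta_t^2$ has variance $O(\delta_n)$. Its mean tends to $\tau^2$, and $E\bar\eta^2=O(n^{-1})$, so $s_n\xrightarrow{p}\tau$. By the Berry–Esseen inequality, the conditional distribution function in (4.1) is uniformly within $2Cm_n/s_n=o_P(1)$ of $\Phi(y/s_n)$. This proves (4.1).

Taking expectations in (4.1) shows that each coordinate of $S_n^*-S_n$ converges in law. As $S_n=O_P(1)$, we get $S_n^*=O_P(1)$. $\square$

We can now prove the theorem of [2] in its corrected form.

**Theorem 4.1.** *Assume (2.3), and if $\beta=0$ assume also that $\rho_n\to0$ or $\rho_n\to\infty$. Then $n^{1/2}(\check\alpha-\alpha)$ converges in law to $N(0,\tau^2)$, where*

$$\tau^2=\sigma^2\,(1,\ wr)\,Q^{-1}(1,\ wr)^T,$$

*and the paired bootstrap is consistent.*

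*Proof.* Let $\ell=Q^{-1}(1,\ wr)^T$, so that $\tau^2=\sigma^2\ell^TQ\ell>0$. Since $w\beta=0$, equations (2.2) and (2.4) give

$$n^{1/2}(\check\alpha-\alpha)=(1,\ wr_n)\,Q_n^{-1}S_n+r_n\,n^{1/2}\hat\beta(U)\{p_n(\hat\beta(U))-w\}.$$

By (2.2), $\hat\beta(U)=\beta+O_P(n^{-1/2})$, so the last term is $o_P(1)$ by (3.4). Thus

$$n^{1/2}(\check\alpha-\alpha)=\ell^TS_n+o_P(1), \tag{4.2}$$

which gives the Normal limit.

The derivation of (4.2) used only three facts about the sample: it satisfies equation (2.1), $Q_n\xrightarrow{p}Q$, and $S_n=O_P(1)$. The resample satisfies equation (2.1) with the same $(\alpha,\beta)$, and it has the other two properties by Proposition 4.1. In particular, $Q_n^*$ is invertible with probability tending to one. Hence

$$n^{1/2}(\check\alpha^*-\alpha)=\ell^TS_n^*+o_P(1).$$

Subtracting (4.2), we obtain $T_n^*=\ell^T(S_n^*-S_n)+\zeta_n$ with $\zeta_n=o_P(1)$. For every $\epsilon>0$, (4.1) now yields

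$$\sup_y\left|P^*[T_n^*\le y]-\Phi(y/\tau)\right|\le o_P(1)+P^*[|\zeta_n|>\epsilon]+\epsilon/\tau.$$

The middle term has expectation $P[|\zeta_n|>\epsilon]\to0$. As $\epsilon$ is arbitrary, the left side is $o_P(1)$. Finally, $P[T_n\le y]\to\Phi(y/\tau)$ uniformly in $y$, because the limit is continuous. Hence $\Delta_n\xrightarrow{p}0$. $\square$

**Remark 4.1.** If $a_n=o(n)$, then $\rho_n\to\infty$ for every choice of $k_n$. This includes the sequences $a_n=(\log n)^2$ and $a_n=n^{0.499}$ considered in Section 5 of [2]. With a BIC-type threshold $k_n\asymp(n^{-1}\log n)^{1/2}$, every $a_n$ allowed by (2.3) is covered. With an AIC-type threshold $k_n\asymp n^{-1/2}$, the added condition is equivalent to $a_n=o(n)$.

**Remark 4.2.** Let $\tau_R^2=\sigma^2/Q_{11}$ and $\tau_U^2=\sigma^2(Q^{-1})_{11}$ be the asymptotic variances of the two least squares estimators. Since $Q_{12}\neq0$, we have $\tau_U^2>\tau_R^2$. Expanding the quadratic form in Theorem 4.1 gives

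$$\tau^2=\tau_R^2+(1-w)^2(\tau_U^2-\tau_R^2). \tag{4.3}$$

For $w=1/2$ this is $\frac34\tau_R^2+\frac14\tau_U^2$, which is smaller than the equally weighted average given in Remark 4.4 of [2].

**Remark 4.3.** That the design points form a single sequence was used only to obtain $\max_{t\le n}\|\mathbf x_t\|^2=o(n)$. The proof applies unchanged to triangular arrays with this property.

## 5. A counterexample

Take $\beta=0$, $a_n=n$ and $k_n=n^{-1/2}$. Both $k_n$ and $a_n^{-1}\log n$ decrease to zero for $n\ge3$, as [2] requires, but $\rho_n\equiv1$. The weight is then a fixed, non-constant function of $n^{1/2}\hat\beta(U)$, and it stays random in the limit. The next proposition shows that both conclusions of the theorem fail in this example and in all similar ones. The limit law is of the kind found in [5] and [9], and the use of asymptotic independence to detect bootstrap failure is in the spirit of Beran [1].

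**Proposition 5.1.** *Suppose that $\beta=0$ and that $\rho_n$ has a limit point $\rho\in(0,\infty)$. Then $T_n$ is not asymptotically Normal, and the paired bootstrap is not consistent.*

*Proof.* Pass to a subsequence along which $\rho_n\to\rho$, $n^{1/2}k_n\to K\in[0,\rho]$ and $a_n/n\to A\in[\rho^{-2},\infty]$. Put $g_n(z)=zp_n(n^{-1/2}z)$. Whenever $z_n\to z\notin\{0,K,-K\}$,

$$g_n(z_n)\to g(z)=\tfrac z2\left[L\{Az(z-K)\}+L\{Az(z+K)\}\right], \tag{5.1}$$

where $L(-\infty)=1$ and $L(\infty)=0$. Set $g=0$ at the excluded points. The function $g$ is odd. It is bounded by $2\rho$, by (3.2). It is integrable, since (3.1) gives $|g(z)|\le|z|\exp\{-z^2/(2\rho^2)\}$ for $|z|>2\rho$. By (3.3), $0\le g(z)/z\le1/2$ for $z\neq0$, and $g(z)\ne0$ for almost every $z\in(-\rho,\rho)$.

By (4.1), the conditional characteristic function of $S_n^*-S_n$ converges pointwise in probability to that of $N(0,\sigma^2Q)$. As $S_n$ is a function of the data, bounded convergence shows that $(S_n,S_n^*-S_n)$ converges in law to a pair $(S,S')$ of independent $N(0,\sigma^2Q)$ vectors. Write $Q^{-1}S=(G,Z)^T$, $Q^{-1}S'=(G',Z')^T$ and $Z_n=n^{1/2}\hat\beta(U)$. Take an almost surely convergent Skorokhod representation of $(S_n,S_n^*,Q_n^*)$. Then (2.2), (2.4) and (5.1) show that $(Z_n,T_n,T_n^*)$ converges in law to $(Z,T,T')$, where

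$$T=G+rg(Z),\qquad T'=G'+r\{g(Z+Z')-g(Z)\}.$$

We first show that $T$ is not Normal. The variable $G+rZ$ is uncorrelated with $Z$, hence independent of it. Therefore

$$\operatorname{Var}T=\operatorname{Var}(G+rZ)+r^2E\{Z-g(Z)\}^2<\operatorname{Var}(G+rZ)+r^2EZ^2=\operatorname{Var}G.$$

On the other hand, $|T-G|\le2|r|\rho$, so the quantile functions of $T$ and $G$ differ by at most $2|r|\rho$. The quantile functions of two Normal laws with unequal variances have an unbounded difference. Since $G$ is Normal, $T$ is not.

Now suppose that the bootstrap is consistent. Conditioning on the data gives, for all $z$ and $y$,

$$\left|P[Z_n\le z,\,T_n^*\le y]-P[Z_n\le z]\,P[T_n\le y]\right|\le E\Delta_n\to0.$$

Thus $T'$ is independent of $Z$. As $g$ is odd, $E(T'\mid Z)=ET'=0$, which means that $Eg(z+Z')=g(z)$ for almost every $z$. The Fourier transform $\hat g$ therefore satisfies

$$\hat g(\omega)\exp\{-\omega^2\operatorname{Var}(Z')/2\}=\hat g(\omega)\quad\text{for all }\omega.$$

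This forces $g=0$ almost everywhere, a contradiction. $\square$

**Remark 5.1.** Condition (2.5) can fail in only one other way: $\beta=0$, and the limit points of $\rho_n$ are exactly $0$ and $\infty$. The proof of Theorem 4.1 applies along subsequences, so by (4.3) $T_n$ has two Normal subsequential limits with different variances. It therefore has no limit law. The bootstrap is still consistent in this case, since every subsequence has a further subsequence along which $\Delta_n\xrightarrow{p}0$.

## 6. Discussion and conclusions

Under the hypotheses of [2], both assertions of its main theorem are now decided. When $\beta\neq0$, they hold as published. When $\beta=0$, the estimator is asymptotically Normal if and only if $\rho_n$ tends to zero or to infinity, and the paired bootstrap is consistent if and only if $\rho_n$ has no limit point in $(0,\infty)$.

The proof also explains why the bootstrap works. Smoothness of the weight at each $n$ plays no part, and the weight in the example of Section 5 is infinitely differentiable. What matters is (3.4): the weight can be replaced by one constant at every $n^{1/2}$-consistent estimator of $\beta$, and the resampled estimator is one of these. The proof of Theorem 4.1 applies to any other weight function that satisfies (3.4) with $w\beta=0$.

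As in [2], all statements here concern fixed parameters. We make no claim of uniformity over $n^{-1/2}$-neighborhoods of $\beta=0$, where the difficulties described in [6] and [9] arise.
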